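# Concentration of the Peak of Incurred But Not Reported Claims under a General Renewal Arrival Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the running maximum of the Incurred But Not Reported claim process has bounded fluctuations. Claims arrive according to a renewal process, have independent reporting delays and bounded sizes, and are not discounted. For unit sizes the maximum is the largest number of busy servers in an initially empty $GI/G/\infty$ queue. Interarrival times and delays are positive and finite, and otherwise arbitrary. Let $\rho$ be the product of the renewal function and the survival function of the delay. The maximum has bounded variance if and only if $\rho$ is bounded. For unit sizes, it concentrates on two consecutive integers if and only if $\rho$ tends to zero. The variance bound follows from an exponential concentration inequality valid at every finite horizon. For fractional Poisson arrivals of index $\alpha$ and Pareto delays of shape $\eta$, the transition occurs at $\eta=\alpha$.

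## 1 Introduction

A claim is Incurred But Not Reported (IBNR) from the moment it occurs until the insurer hears of it. Reading "customer" for "claim" and "service time" for "reporting delay" turns the number of IBNR claims into the number of busy servers in an infinite server queue. Cheung et al. (2019) analyzed the memory of this process under fractional Poisson arrivals. They found its asymptotic mean, variance and correlation for exponential and Pareto delays, and asked what remains true for wider classes of distributions. The present paper asks how memory affects the *peak* of the process, for all interarrival and delay distributions. The peak is the largest hidden liability carried before a given date. In the queue, it is the least number of servers with which nobody has to wait.

Maxima in queues are usually treated by classical extreme value theory, which requires distant stretches of time to be nearly independent. See Berger and Whitt (1995), and Aldous et al. (1992) for the $M/G/\infty$ queue. Concentration on two consecutive integers is known for maxima of independent Poisson variables (Anderson (1970)) and for scan statistics (Penrose (2002)). For interarrival times with infinite mean, the closest work appears to be Iksanov et al. (2017) on renewal shot noise, which includes the conditional mean of the IBNR count given the arrivals. Under regular variation, they obtain the limit law of its rescaled supremum when the delay tail has the smaller index. They also show that the limit process has unbounded paths when the two indices coincide.

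This borderline case is the difficult one. At an arrival time, each dyadic range of ages contributes a comparable number of unreported claims, and two arrivals share the claims that are much older than the distance between them. The process thus resembles a logarithmically correlated field. Tightness of the centred maximum of such a field is usually proved by computing the centre up to a bounded error (Bramson (1978), Bramson and Zeitouni (2012), Ding et al. (2017)), which needs regularity across scales. The arguments that avoid this computation (Dekking and Host (1991), Bramson and Zeitouni (2009), Fang (2012)) use a recursion on a tree, which the queue lacks. Our proof borrows exponential tilting, barriers and second moments from that literature, but needs neither the centre nor a tree.

The model is that of Cheung et al. (2019) without discounting. The interarrival times $\{\tau_i\}$, delays $\{L_i\}$ and claim amounts $\{X_i\}$ are mutually independent iid sequences with generic members $\tau$, $L$ and $X$. Throughout the paper,
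$$0<\tau<\infty,\qquad 0<L<\infty,\qquad 0<X\le 1,$$
where the last condition is a policy limit taken as the monetary unit. Let $F$ be the distribution function of $\tau$, $\overline W(t):=\mathbb P(L>t)$ and $\mu_r:=\mathbb E[X^r]$. Let $T_0:=0$, $T_n:=\tau_1+\dots+\tau_n$, $N(t):=\max\{n:T_n\le t\}$ and $U(t):=1+\mathbb E[N(t)]$. The IBNR process and its peak are
$$Z(t):=\sum_{i\ge1}X_iI_{\{T_i\le t<T_i+L_i\}},\qquad M(t):=\max_{0\le s\le t}Z(s).$$
We write $M_n:=M(T_n)$, so that $M(t)=M_{N(t)}$. The *age* of claim $i$ at time $s$ is $s-T_i$.

## 2 Outline of results and concentration of the IBNR peak

The results are expressed through
$$\rho(t):=U(t)\overline W(t),\qquad R(t):=\sup_{0\le s\le t}\rho(s)\ge1.$$
Up to the term $\overline W(t)$, the quantity $\rho(t)$ is the expected number of claims in $[0,t]$ whose delay exceeds $t$. By (3.1) below, it is within a factor of two of $t\overline W(t)/\mathbb E[\tau\wedge t]$.

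**Definition 1** The peak is *tight* if $\{M(t)-k(t)\}_{t\ge0}$ is tight for some deterministic function $k$. It has *two-point concentration* if $\mathbb P(M(t)\in\{k(t),k(t)+1\})\to1$ as $t\to\infty$ for some integers $k(t)$. □

Theorem 1 states that
$$\mathbb P\big(|M(t)-\mathbb E[M(t)]|\ge xR(t)^{11}\big)\le Ce^{-cx}$$
for all $t$ and $x$, with constants depending only on $\mu_2$. Theorem 2 gives the following classification, whose last row concerns $X\equiv1$.

| $\limsup_{t\to\infty}\rho(t)$ | $0$ | in $(0,\infty)$ | $\infty$ |
|---|---|---|---|
| Tight, with bounded variance | yes | yes | no |
| Two-point concentration | yes | no | no |

The proof compares the process with itself at smaller time scales. Suppose that level $k$ is unlikely to be reached. The claims that will survive a further time $a$ exceed a moderately high level $\ell$ on many occasions. A fresh system must therefore be unlikely to climb to $k-\ell$ within time $a$ (Lemma 2).

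Now consider a time at which $Z\ge k+K$. Add up the unreported claims from oldest to youngest until the sum crosses a barrier. The remaining claims must make one of those unlikely climbs, and the probability of the crossing roughly cancels the number of occasions. The barrier is given a slowly increasing slope. This makes late first crossings so rare that the bounds can be summed over all scales (Proposition 1).

**Remark 1** The method does not identify the centre up to a bounded error, and the exponent $11$ is not claimed to be optimal. Unbounded claim amounts and discounting are not covered. □

## 3 General results

The letters $C,c$ denote positive constants that depend only on $\mu_2$ and may change from line to line. We use the standard bounds
$$U(s+s')\le U(s)+U(s'),\qquad s\le U(s)\,\mathbb E[\tau\wedge s]\le 2s. \tag{3.1}$$
The second follows from Wald's identity (Erickson (1973)). Markov's inequality then gives
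$$\mathbb P(T_n\le s)\le U(s)/n,\qquad \mathbb P(T_n>s)\le 2n/U(s). \tag{3.2}$$
If $\nu$ counts the $i\ge0$ with $T_i<s$, restarting at successive renewals gives
$$\mathbb E\binom{\nu}{r}\le(\mathbb E[\nu])^r,\qquad \mathbb E[(1+q)^\nu]\le\frac1{1-q\mathbb E[\nu]}\quad\text{for }0\le q<1/\mathbb E[\nu]. \tag{3.3}$$
We also use the inequality of Harris (1960): two nonnegative functions of independent variables, both nonincreasing in every coordinate, are nonnegatively correlated. Finally, ignoring claims can only lower $Z$, so $M_{rn}$ dominates the maximum of $r$ independent copies of $M_n$.

### 3.1 An estimate for bounded delays

In this subsection we fix $\kappa>0$ and $0<a_0\le t/2$. We assume that either $\kappa\le1$ or $X\equiv1$, and that
$$L\le t,\quad F(a_0)\ge\tfrac12,\quad e^{2\kappa}\overline W(a_0)\le\tfrac12,\quad (e^{4\kappa}-1)\rho(s)\le\tfrac1{100}\ \text{ for all }s\ge a_0. \tag{3.4}$$
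Put $d_j:=4^jU(a_0)$, and $a_j:=t\wedge\min\{s:U(s)\ge d_j\}$ for $j\ge1$. Let $J$ be the first index with $a_J=t$. Subadditivity gives $a_1\ge2a_0$ and, for $j<J$,
$$d_j\le U(a_j)\le2d_j,\qquad U(a_{j+1}-)\le4d_j,\qquad U(a_{j+1})\le 8d_j. \tag{3.5}$$
Set $\rho_j:=d_j\overline W(a_j)$, so that $\rho_j\le\rho(a_j)$.

Extend the three iid sequences to all $i\in\mathbb Z$. For $a\le b$, define
$$Y(a,b):=\sum_{i\ge0}X_iI_{\{a+T_i<b,\ L_i>a+T_i\}},\qquad Y(a):=Y(a,\infty).$$
By time reversal, $Y(a)$ is distributed as the amount incurred up to a given arrival of the two-sided system and still unreported $a$ time units later. With $\phi_\xi(x):=1+(\mathbb E[e^{\xi X}]-1)\overline W(x)$, let
$$\Phi_\xi(a,b):=\mathbb E[e^{\xi Y(a,b)}]=\mathbb E\Big[\prod_{i\ge0:\,a+T_i<b}\phi_\xi(a+T_i)\Big],\qquad \Phi_\xi(a):=\Phi_\xi(a,\infty).$$
For $\xi\ge0$ these functions are nonincreasing in $a$, and $\Phi_\xi(t)=1$.

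**Lemma 1** Let $a_0\le a\le b\le t$ and $0\le\xi,\xi'\le4\kappa$. Then:

(i) $\mathbb E[e^{\xi Y(a,b)+\xi'(Y(a)-Y(a,b))}]\le\Phi_\xi(a,b)\Phi_{\xi'}(b)$.

(ii) $\Phi_\xi(a_j)\le e^{8(e^\xi-1)\rho_j}\Phi_\xi(a_{j+1})$ for $j<J$.

(iii) If $0\le h\le1/(100U(b))$ and $\nu:=\#\{i\ge0:a+T_i<b\}$, then $\mathbb E[(1+h)^\nu e^{\xi Y(a,b)}]\le2\Phi_\xi(a,b)$.

(iv) $\Phi_\xi(a,b)\Phi_\xi(b)\le2\Phi_\xi(a)$.

**Proof:** See Appendix A.1. □

The next lemma turns one bound at the largest scale into a bound at every smaller scale.

**Lemma 2** There are absolute constants $A\ge1$ and $c_0\in(0,1)$ with the following property. Let $k$ be an integer such that
$$\mathbb P(M_n\ge k)\le c_0\quad\text{for some }n\ge AU(t). \tag{3.6}$$
Let $a\in[a_0,t]$, $\xi\in[0,2\kappa]$ and $\ell\le\ell'$ satisfy $\mathbb E[e^{\xi Y(a)}I_{\{\ell\le Y(a)\le\ell'\}}]\ge\frac12\Phi_\xi(a)$. Then $k>\ell$ and, for $0\le s\le a$,
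$$\mathbb P(M(s)\ge k-\ell)\le C\,\frac{U(s)}{U(t)}\,\frac{e^{\xi\ell'}}{\Phi_\xi(a)}.$$

**Proof:** See Appendix A.2. □

Ages below $a_0$ need a separate argument. Let $v(p)$ be the probability that the system with an extra claim at time $0$ reaches level $p$ by time $a_0$. Conditioning on $\tau_1\le a_0$ gives
$$v(p)\le2\,\mathbb P(M(2a_0)\ge p). \tag{3.7}$$

**Lemma 3** For $\varepsilon>0$ and integers $p>a_0/\varepsilon$,
$$v(p+1)\le\frac{F(\varepsilon)}{1-a_0/(\varepsilon p)}\,v(p).$$

**Proof:** If level $p+1$ is reached, then $T_p\le a_0$. Hence at least $p-a_0/\varepsilon$ of $\tau_1,\dots,\tau_p$ are at most $\varepsilon$. Removing the triple $(\tau_i,L_i,X_i)$ brings the other arrivals no further apart, so the remaining system still reaches level $p$ by time $a_0$. This last event has probability $v(p)$ and is independent of $\tau_i$. Summing over $1\le i\le p$ gives $(p-a_0/\varepsilon)v(p+1)\le pF(\varepsilon)v(p)$. □

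Define $Q(p):=\sum_{r\ge1}e^{2\kappa r}v(p+r)/v(p)$, with $Q(p):=0$ if $v(p)=0$. Put $\omega:=0$ if $X\equiv1$ and $\omega:=1$ otherwise.

**Proposition 1** Assume (3.6), and let $g_0:=\lceil C_0(\kappa+\kappa^{-2})\rceil$ for a sufficiently large constant $C_0$ depending only on $\mu_2$. There is an integer $p\ge1$ such that
$$v(p)\le C\,\frac{U(a_0)}{U(t)}\exp\Big(C\kappa e^\kappa\sum_{j<J}\rho_j\Big) \tag{3.8}$$
and, for all integers $n',K\ge1$,
$$\mathbb P(M_{n'}\ge k+K+\omega)\le\frac{Cn'}{U(t)}e^{-\kappa K}\Big\{g_0^6+e^{Cg_0^5}\big[I_{\{K>1\}}+U(a_0)Q(p)\big]\Big\}. \tag{3.9}$$

**Proof:** See Appendix A.3. □

### 3.2 Arbitrary interarrival times and delays

We now drop the assumptions of Section 3.1. Let $k_n$ be the least integer with $\mathbb P(M_n\ge k_n)\le c_0$.

**Theorem 1** In the model of Section 1, there are constants $C,c>0$ depending only on $\mu_2$ such that, for all $t>0$ and $x\ge0$,
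$$\mathbb P\big(|M(t)-\mathbb E[M(t)]|\ge xR(t)^{11}\big)\le Ce^{-cx}.$$

**Proof:** Replacing $L$ by $L\wedge t$ does not change $Z$ on $[0,t]$. We may therefore assume that $\rho\le R:=R(t)$ everywhere.

**1. Upper tail at a fixed number of claims.** We claim that
$$\mathbb P(M_{2n}\ge k_n+xR^{11})\le Ce^{-cx}\quad\text{for all }n\ge1. \tag{3.10}$$
This is trivial for $n<64AR$, so let $n\ge64AR$.

Let $a_0$ be the least $s$ with $F(s)\ge\frac12$ and $\overline W(s)\le\frac14$. One of these conditions fails at $a_0/2$, which gives $U(a_0/2)\le4R$. Thus $U_0:=U(a_0)\le8R$. Let $t_n$ be the least $s$ with $U(s)\ge n/(2A)$. Then $U(t_n)\le n/A$ and $t_n\ge2a_0$. The delays $L\wedge t_n$ satisfy (3.4) with $t_n$ in place of $t$ and $\kappa:=1/(800R)$. They also satisfy (3.6) with $k=k_n$.

For $\varepsilon:=a_0/(4U_0)$, (3.1) gives $F(\varepsilon)\le1-3/(4U_0)$. By Lemma 3,
$$v(p+1)\le\Big(1-\frac1{2U_0}\Big)v(p)\quad\text{for }p\ge16U_0^2.$$
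Hence $Q(p)\le e^{CR}$ for all $p\ge1$. Since $g_0\le CR^2$, the right-hand side of (3.9) with $n'=2n$ is at most $e^{CR^{10}-\kappa K}$. Truncation lowers $M_{2n}$ by at most $\#\{1\le i\le2n:L_i>t_n\}$, a binomial variable with mean at most $4AR$. This proves (3.10). In particular,
$$k_{2n}\le k_n+D,\qquad D:=CR^{11}. \tag{3.11}$$

**2. Passing to a fixed time.** Choose $r$ with $U(t)\le2^r<2U(t)$, and put $k:=k_{2^r}$. For $j\ge1$ we have $\mathbb P(N(t)>2^{r+j})\le2^{-j}$. Therefore (3.10) and (3.11) give
$$\mathbb P(M(t)\ge k+jD+jR^{11})\le Ce^{-cj}.$$

If $2j\le r$, then $\mathbb P(N(t)<2^{r-j})\le4\cdot2^{-j}$ by (3.2). Also, $M_{2^{r-j}}$ dominates $2^j$ independent copies of $M_{2^{r-2j}}$. Each copy is at least $k-2jD-1$ with probability greater than $c_0$. Thus
$$\mathbb P(M(t)<k-2jD-2)\le4\cdot2^{-j}+(1-c_0)^{2^j}.$$
If $2j>r$, this probability is zero because $k\le2+rD$.

Both tails about $k$ are therefore exponential on the scale $R^{11}$. It follows that $|\mathbb E[M(t)]-k|\le CR^{11}$, which completes the proof. □

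The converse statements come from lengthening a few early delays.

**Proposition 2** Let $\operatorname{med}(t)$ be a median of $M(t)$. For each $x>0$ there is $C_x<\infty$ such that, for all sufficiently large $t$ with $\rho(t)>0$,
$$\mathbb P(M(t)\ge\operatorname{med}(t)+x)\ge\tfrac1{16}e^{-C_x/\rho(t)}.$$

**Proof:** Fix $r$ with $\mathbb P(X_1+\dots+X_r\ge x)\ge0.9$, and let $n:=\lfloor U(t)/(1600r)\rfloor$. In each of the first $r$ blocks of $n$ claims, choose one claim uniformly. Resample its delay from the law of $L$ given $L>t$, and call the new peak $M'(t)$.

The modified system has density $\prod_{j\le r}B_j/(n\overline W(t))$ with respect to the original one, where $B_j$ counts the delays exceeding $t$ in block $j$. The second moment of this density is at most
$$\Big(1+\frac1{n\overline W(t)}\Big)^r\le e^{C_x/\rho(t)}.$$

In the original system, split the first $40rn$ claims into $20$ consecutive groups of equal size. By (3.2), all of them arrive by time $t$ except with probability at most $1/20$. The peaks produced by the groups separately are iid, so the first strictly exceeds all the others with probability at most $1/20$. Outside these two events, $M(t)$ is attained after $T_{2rn}$. With their original delays, the chosen claims are reported by then except with probability at most $r\,\mathbb P(L>T_{rn})$, which tends to zero.

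Outside all these exceptional events, $M'(t)-M(t)$ is at least the total amount of the chosen claims. Hence $\mathbb P(M'(t)\ge\operatorname{med}(t)+x)\ge\frac14$ for large $t$. The Cauchy–Schwarz inequality gives the result. □

**Theorem 2** Consider the model of Section 1.

(i) The peak is tight if and only if $\sup_t\mathbb V\mathrm{ar}[M(t)]<\infty$, and this holds if and only if $\sup_t\rho(t)<\infty$.

(ii) If $X\equiv1$, the peak has two-point concentration if and only if $\rho(t)\to0$. If $\rho(t)\not\to0$, no family of deterministic intervals of bounded length contains $M(t)$ with probability tending to one.

**Proof:** Bounded $\rho$ gives bounded variance by Theorem 1, and bounded variance gives tightness. Proposition 2 and $\mathbb P(M(t)\le\operatorname{med}(t))\ge\frac12$ give the necessity statements in both parts.

It remains to treat $X\equiv1$ and $\rho\to0$. Fix $\kappa\ge1$, and choose $a_0$ satisfying the last three conditions of (3.4). For large $n$, apply Proposition 1 to the delays $L\wedge t_n$ with $k=k_n$, where $t_n$ is as in the proof of Theorem 1.

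Since $\rho\to0$, we have $\sum_{j<J}\rho_j=o(\ln U(t_n))$. So (3.8) gives $v(p)\to0$ as $n\to\infty$. The function $v$ does not depend on $n$. By Lemma 3 and $F(0)=0$, either $v$ vanishes eventually or the ratios of its consecutive values tend to zero. In both cases $Q(p)\to0$.

For a fixed integer $B$, truncation affects one of the first $Bn$ claims with probability at most $2AB\rho(t_n)$, which tends to zero. Taking $K=1$ in (3.9) therefore yields
$$\limsup_{n\to\infty}\mathbb P(M_{Bn}\ge k_n+1)\le CB\kappa^6e^{-\kappa}.$$
As $\kappa$ is arbitrary, the left-hand side is zero for every $B$.

Now take $n=\lfloor U(t)/B^2\rfloor$. For large $t$, (3.2) shows that $Bn\le N(t)\le B^3n$ except with probability at most $C/B$. Also $\mathbb P(M_{Bn}<k_n-1)\le(1-c_0)^B$. Consequently
$$\liminf_{t\to\infty}\ \max_k\,\mathbb P(M(t)\in\{k-1,k\})\ge1-C/B-(1-c_0)^B,$$
and we let $B\to\infty$. □

**Corollary 1** If $0<\inf\rho\le\sup\rho<\infty$, then $\mathbb E[M(t)]$ is of exact order $\ln U(t)$ as $t\to\infty$, while $\mathbb V\mathrm{ar}[M(t)]$ stays bounded.

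**Proof:** By the proof of Theorem 1, it suffices to show that $k_n$ is of order $\ln n$. The upper bound follows from (3.11). For the lower bound, let $s_i$ be the least $s$ with $U(s)\ge4i$. Then $\mathbb P(T_i\le s_i)\ge\frac12$ and $\overline W(s_i)\ge\inf\rho/(8i)$. Hence
$$\mathbb E[M_n]\ge\mathbb E[Z(T_n)]=\mu_1\sum_{i=0}^{n-1}\mathbb E[\overline W(T_i)]\ge\frac{\mu_1\inf\rho}{16}\ln n,$$
and $k_n\ge\mathbb E[M_n]-O(1)$ by (3.10). □

## 4 Fractional Poisson process

Let $X\equiv1$, and let the arrivals be fractional Poisson with index $0<\alpha\le1$. Then $U(t)=1+\lambda t^\alpha/\Gamma(1+\alpha)$. For any delay distribution, Theorem 2 says that the peak is tight exactly when $\overline W(t)=O(t^{-\alpha})$. It has two-point concentration exactly when $\overline W(t)=o(t^{-\alpha})$.

**Exponential delay.** Two-point concentration holds for all parameter values.

**Pareto delay.** If $\overline W(t)=(\theta/(\theta+t))^\eta$, then $\rho(t)\sim\lambda\theta^\eta t^{\alpha-\eta}/\Gamma(1+\alpha)$. The table compares Theorem 2 with the classification into long-range and short-range dependence (LRD and SRD) found by Cheung et al. (2019).

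| | $\eta<\alpha$ | $\eta=\alpha$ | $\alpha<\eta\le\frac{3-\alpha}2$ | $\eta>\frac{3-\alpha}2$ |
|---|---|---|---|---|
| Dependence | LRD | LRD | LRD | SRD |
| Peak | not tight | tight, not two-point | two-point | two-point |

For $\alpha<1$ there is thus a whole interval of shapes on which the correlation is not integrable, although the peak is asymptotically determined up to one claim. At $\eta=\alpha$, Corollary 1 shows that the peak grows like $\ln t$ with bounded variance.

## 5 Examples

In these examples $X\equiv1$.

**Example 1** *(Delays with finite mean)* If $\mathbb E[L]<\infty$, then $t\overline W(t)\to0$, while $U(t)=O(t)$ always holds. Hence two-point concentration holds for every interarrival distribution. □

**Example 2** *(A peak more predictable than the process)* Under Poisson arrivals, $\mathbb V\mathrm{ar}[Z(t)]=\lambda\int_0^t\overline W(x)\,dx$. If $\overline W(t)\sim1/t$, this variance grows like $\ln t$, but the variance of the peak is bounded. If $\overline W(t)\sim1/(t\ln t)$, it still diverges, and the peak has two-point concentration. □

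**Example 3** *(Equal distributions)* If $L$ and $\tau$ have the same distribution, the renewal equation gives $\rho\le1$. So $\mathbb V\mathrm{ar}[M(t)]$ is bounded by one absolute constant, however irregular that distribution is. □

## Appendix A

### A.1 Proof of Lemma 1

**Part (i).** Restart the renewal process at the first point $b'=a+T_i\ge b$. The remaining terms have the law of $Y(b')$, and $\Phi_{\xi'}(b')\le\Phi_{\xi'}(b)$.

**Part (ii).** Put $q_j:=(e^\xi-1)\overline W(a_j)$, so that $d_jq_j\le1/100$. From any starting point in $[a_j,a_{j+1})$, the number of points before $a_{j+1}$ has mean at most $4d_j$. Each contributes a factor of at most $1+q_j$. By (3.3),
$$\Phi_\xi(a_j,a_{j+1})\le(1-4d_jq_j)^{-1}\le e^{8d_jq_j}.$$
Now apply (i).

**Part (iii).** Let $H(x)$ be the expectation in (iii) with starting point $x$. For $x\ge b$ we have $H(x)=\Phi_\xi(x,b)=1$. Suppose that $H\le C'\Phi_\xi(\cdot,b)$ on $[a_{j+1}\wedge b,\infty)$, and take $x\in[a_j,a_{j+1}\wedge b)$.

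Let $\nu_j$ be the number of points before $a_{j+1}\wedge b$, let $\Pi$ be the product of their factors $\phi_\xi$, and let $x'$ be the next point. Since $\Phi_\xi(x',b)\le\Phi_\xi(x,b)$,
$$H(x)\le C'\,\mathbb E[\Pi(1+h)^{\nu_j}\Phi_\xi(x',b)]\le C'\Phi_\xi(x,b)\big\{1+\mathbb E[(1+q_j+2h)^{\nu_j}-(1+q_j)^{\nu_j}]\big\}.$$
By the binomial expansion and (3.3), the last expectation is at most
$$\frac1{1-4d_j(q_j+2h)}-\frac1{1-4d_jq_j}\le10d_jh.$$
The sum of $d_j$ over those $j$ with $a_j<b$ is at most $\frac43U(b)$. Downward induction on $j$ therefore gives $H\le e^{14/100}\Phi_\xi(\cdot,b)$.

**Part (iv).** Write $\phi_\xi(x)$ as the product of $\phi_\xi(x\vee b)$ and $\phi_\xi(x)/\phi_\xi(x\vee b)$. Both factors are nonincreasing. With $h:=\phi_\xi(b)-1$, Harris's inequality gives
$$\Phi_\xi(a)\ge\Phi_\xi(b)\,\mathbb E[(1+h)^{-\nu}e^{\xi Y(a,b)}].$$
By the Cauchy–Schwarz inequality and (iii), the last expectation is at least $\frac12\Phi_\xi(a,b)$.

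### A.2 Proof of Lemma 2

In the two-sided system, put
$$Y_i(a):=\sum_{l\le i}X_lI_{\{L_l>a+T_i-T_l\}}.$$
This variable has the law of $Y(a)$. Write $\Phi:=\Phi_\xi(a)$ and $n_0:=\lceil U(t)\rceil$.

**1. A second moment.** For $b\ge a$,
$$\mathbb E[e^{\xi(Y_0(a)+Y_0(b))}]\le2\Phi\,\Phi_{2\xi}(b). \tag{A.1}$$
This is trivial for $b\ge t$. Otherwise, condition on the arrival times and put $h:=(e^{2\xi}-1)\overline W(b)$. A claim $l\le0$ with $x:=a-T_l<b$ contributes a factor of at most $(1+h)\phi_\xi(x)$. One with $x\ge b$ contributes at most $\phi_{2\xi}(x)$. Restarting as in Lemma 1(i) and using Lemma 1(iii) gives (A.1).

For $r\ge0$, the claims $l\le0$ contribute $Y_0(a+T_r)$ to $Y_r(a)$. Condition on claims $1,\dots,r$, apply (A.1), and reverse their order. This yields
$$\mathbb E[e^{\xi(Y_0(a)+Y_r(a))}]\le2\Phi\,\mathbb E\Big[\Phi_{2\xi}(a+T_r)\prod_{i=0}^{r-1}\phi_\xi(a+T_i)\Big].$$

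Sum the last expectation over $r<n_0$, according to the position of $a+T_r$. By Lemma 1(ii), $\Phi_{2\xi}(a_j)\le2^{J-j}$. With $q_j$ as in Appendix A.1, restarting at the first point in $[a_j,a_{j+1})$ and using (3.3) shows that this interval contributes at most
$$2^{J-j}\,\Phi\,\frac{4d_j}{1-4d_jq_j}\le5\cdot2^{J-j}d_j\Phi.$$
These bounds add up to at most $20U(t)\Phi$. Positions in $[t,\infty)$ contribute at most $n_0\Phi$. Hence
$$\mathbb E\Big[\Big(\sum_{i=1}^{n_0}e^{\xi Y_i(a)}\Big)^2\Big]\le84(n_0\Phi)^2.$$

Apply the Paley–Zygmund inequality to the part of this sum with $\ell\le Y_i(a)\le\ell'$. With probability at least $p_0:=1/1344$, at least
$$m:=\tfrac14n_0\Phi e^{-\xi\ell'}$$
indices $i\in[1,n_0]$ satisfy $Y_i(a)\ge\ell$. Call all indices in $[1,n_0]$ with this property *eligible*.

**2. Independent trials.** A trial started at index $i$ succeeds if the claims arriving in $(T_i,T_i+s]$ reach level $k-\ell$ on their own. It ends at the index $i'$ of the first arrival after $T_i+s$. Its success probability is $u:=\mathbb P(M(s)\ge k-\ell)$, and its length $i'-i$ has mean $U(s)$.

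Start at the first eligible index, and start each later trial at the first eligible index not smaller than $i'$. If there is none, continue with dummy trials beyond $n_0$. Eligibility of $i$ depends only on the triples up to $i$. The starting indices are therefore stopping times, and the trials are iid.

Let $r:=\lfloor p_0m/(4U(s))\rfloor$. The first $r$ trials have total length less than $m$ except with probability at most $p_0/4$. If in addition there are at least $m$ eligible indices, the first $r+1$ trials all start at eligible indices.

Let $E$ be the event that the two-sided system reaches level $k$ during $[T_1,T_{n_0}+t]$. Since $s\le a$, a success at an eligible index implies $E$. Thus
$$\mathbb P(E)\ge\tfrac34p_0-(1-u)^{r+1}.$$

On the other hand, let $A':=8/p_0$. By (3.2) and $L\le t$, only the claims $-A'n_0<l\le(A'+1)n_0$ matter for $E$, except with probability at most $2/A'$. With $A:=2(2A'+1)$ and $c_0:=p_0/4$, (3.6) gives $\mathbb P(E)\le p_0/2$.

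It follows that $(1-u)^{r+1}\ge p_0/4$. Hence $u<1$, which forces $k>\ell$, and $u\le C/(r+1)\le CU(s)/m$. This is the required bound.

### A.3 Proof of Proposition 1

**1. A clock for the scales.** Put $\gamma:=\kappa\wedge1$ and
$$\Lambda_j:=\gamma e^\kappa\sum_{i=j}^{J-1}\rho_i.$$
By (3.4), $0\le\Lambda_j-\Lambda_{j+1}\le1$. Lemma 1(ii) gives
$$0\le\ln\Phi_\xi(a_j)-\ln\Phi_\xi(a_i)\le C(\Lambda_j-\Lambda_i)\quad\text{for } j\le i,\ 0\le\xi\le\kappa+2\gamma. \tag{A.2}$$
We also have
$$\frac{\partial^2}{\partial\xi^2}\ln\Phi_\xi(a_j)\ge c\Lambda_{j+1}/\gamma\quad\text{for } j<J,\ \kappa\le\xi\le\kappa+\gamma. \tag{A.3}$$

To prove (A.3), note that its left-hand side is the variance of $Y(a_j)$ under the law tilted by $e^{\xi Y(a_j)}$. Given the arrivals, the summands remain independent under this law, and each is nonzero with probability at most $\frac12$. The variance of each is therefore at least half its second moment. It is thus at least $ce^\kappa\overline W(a_j+T_i)$, since $\kappa\le1$ or $X\equiv1$.

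By Harris's inequality, the tilted mean of $\sum_i\overline W(a_j+T_i)$ is at least its untilted mean, which is $\mathbb E[\#\{i\ge0:T_i<L-a_j\}]$. If $L>a_r$ with $j<r<J$, the conditional mean of this count is at least $U(a_r)-U(a_j)\ge d_r/2$. Using the largest such $r$ bounds the untilted mean below by $\frac38\sum_{j<r<J}\rho_r$. This proves (A.3).

For $0\le j<J$, let $g(j):=\lfloor\Lambda_{j+1}^{1/5}\rfloor$, and put $G:=g(0)$. For $1\le g\le G$, let $b_g$ be the largest $a_j$ with $\Lambda_j\ge g^5$, and set $\psi_g(\xi):=\ln\Phi_\xi(b_g)$. If $g(j)=g\ge1$, then $a_{j+1}\le b_g$ and, for $0\le\xi\le\kappa+2\gamma$,
$$\ln\Phi_\xi(a_j)-\psi_g(\xi)\le Cg^4,\qquad \gamma e^\kappa\sum_{i:\,g(i)=g}\rho_i\le Cg^4. \tag{A.4}$$
By (A.2), (A.3) and convexity, for $2\le g\le G$,
$$0\le\psi_g'\le Cg^5/\gamma,\qquad\psi_g''\ge cg^5/\gamma\qquad\text{on }[\kappa,\kappa+\gamma]. \tag{A.5}$$

**2. The barrier.** For $2\le g\le G$, consider the interval
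$$\big[\kappa+\gamma(1-(2g)^{-1/4}),\ \kappa+\gamma(1-(2g+1)^{-1/4})\big].$$
Its length and its distance to the next such interval are both at least $c\gamma g^{-5/4}$. By (A.5), it contains a point $\xi_g$ with
$$\sigma_g:=\psi_g''(\xi_g)^{1/2}\le Cg^{25/8}/\gamma.$$
Put $y_g:=\psi_g'(\xi_g)$. Define $\ell_g:=0$ for $g<g_0$ and $\ell_g:=\lfloor y_g-2\sigma_g\rfloor$ for $g_0\le g\le G$.

We check that $\ell_g$ is nondecreasing. By Lemma 1(i) and (iv), $\psi_{g+1}-\psi_g$ lies between $\chi-\ln2$ and $\chi$, where $\chi(\xi):=\ln\Phi_\xi(b_{g+1},b_g)$ is nondecreasing. Convexity and (A.5) give
$$y_{g+1}\ge\frac{\psi_g(\xi_{g+1})-\psi_g(\xi_g)-\ln2}{\xi_{g+1}-\xi_g}\ge y_g+cg^{15/4}-Cg^{5/4}/\gamma.$$
For $g+1\ge g_0$ we have $1/\gamma\le2(g/C_0)^{1/2}$. So if $C_0$ is large, then $\ell_{g+1}\ge y_g\ge\ell_g$.

Now let $g_0\le g\le G$ and $g':=\lfloor g/2\rfloor$. Define the nonincreasing weight $w(x):=\xi_g$ for $x<b_{g'}$ and $w(x):=\xi_{g'}$ for $x\ge b_{g'}$. In the two-sided system, put
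$$S_i(a):=\sum_{l\le i}w(a+T_i-T_l)X_lI_{\{L_l>a+T_i-T_l\}},$$
which is nonincreasing in $a$. Also put
$$s_g:=\xi_g(\ell_g+K)-(\xi_g-\xi_{g'})(y_{g'}+K).$$
Since $\xi_g-\xi_{g'}\ge c\gamma g^{-1/4}$, (A.5) gives
$$D_g:=\psi_{g'}(\xi_g)-\psi_{g'}(\xi_{g'})-(\xi_g-\xi_{g'})y_{g'}\ge c\gamma g^{9/2}.$$
If $g(j)=g$, Lemma 1(i) and (iv) yield
$$\mathbb E[e^{S_i(a_j)-s_g}]\le2\Phi_{\xi_g}(a_j)\,e^{-\xi_g\ell_g-D_g-\kappa K}.$$

By Chebyshev's inequality under the tilted law, Lemma 2 applies with $a=b_g$, $\xi=\xi_g$, $\ell=\ell_g$ and $\ell'=y_g+2\sigma_g$. Combining it with (A.4), we obtain for $s\le b_g$
$$\begin{aligned}\mathbb E[e^{S_i(a_j)-s_g}]\,\mathbb P(M(s)\ge k-\ell_g)&\le C\frac{U(s)}{U(t)}e^{-\kappa K}\exp\big(Cg^4+C(\kappa/\gamma)g^{25/8}-c\gamma g^{9/2}\big)\\&\le C\frac{U(s)}{U(t)}e^{-\kappa K-g^4}.\end{aligned} \tag{A.6}$$
The last step holds for large $C_0$, because $g\ge C_0\max(\kappa,\gamma^{-2})$.

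For the flat part of the barrier, Lemma 2 with $a=t$ and $\ell=\ell'=0$ gives
$$\mathbb P(M(s)\ge k)\le CU(s)/U(t)\quad\text{for }s\le t. \tag{A.7}$$

Set $p:=k-\ell_G$. Lemma 2 gives $p\ge1$. Together with (3.7) it also gives (3.8), because $2a_0\le a_1$ and, when $G\ge g_0$,
$$\xi_G(y_G+2\sigma_G)\le C\kappa G^5/\gamma\le C\kappa\Lambda_0/\gamma.$$

**3. The first crossing.** Suppose that $Z(T_{i^*})\ge k+K+\omega$ for some $i^*\le n'$. List the claims unreported at that time from oldest to youngest. All their ages are less than $t$. Say that a listed claim with age in $[a_j,a_{j+1})$ *crosses* if the total amount up to and including it is at least $\ell_{g(j)}+K$.

Suppose first that some claim crosses. Let $i$ be the first such claim, let its age lie in $[a_j,a_{j+1})$, and write $g=g(j)$. The barrier is nondecreasing along the list, so the total at $i$ is at most $\ell_g+K+\omega$. The claims after $i$ must therefore reach level $k-\ell_g$ on their own within time $a_{j+1}$ of $T_i$. This event is independent of the triples up to $i$. Moreover, $L_i>a_j$. We sum over all $1\le i\le n'$ and all $j$.

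**Case 1.** $g<g_0$: Here $Y_i(a_j)\ge K$. By (A.2),
$$\mathbb P(L_i>a_j,\ Y_i(a_j)\ge K)\le\overline W(a_j)\min\{1,e^{Cg_0^5-\kappa(K-1)}\}.$$
Also,
$$\sum_{j:\,g(j)<g_0}\rho_j\le\frac{g_0^5+1}{\gamma e^\kappa}\le Cg_0^6e^{-\kappa}.$$
By (A.7) and (3.5), this case has probability at most
$$\frac{Cn'}{U(t)}e^{-\kappa K}\big\{g_0^6+e^{Cg_0^5}I_{\{K>1\}}\big\}.$$

**Case 2.** $g\ge g_0$: No claim of age at least $b_{g'}$ crosses, so these claims total at most $y_{g'}+K$. It follows that $S_i(a_j)\ge s_g$. The term $l=i$ of this sum is independent of the others, so
$$\mathbb P(L_i>a_j,\ S_i(a_j)\ge s_g)\le e^{\kappa+1}\overline W(a_j)\,\mathbb E[e^{S_i(a_j)-s_g}].$$
By (A.6), (A.4) and $1/\gamma\le g$, this case has probability at most
$$\frac{Cn'}{U(t)}e^{-\kappa K}\sum_{g\ge g_0}g^5e^{-g^4}\le\frac{Cn'}{U(t)}e^{-\kappa K}.$$

**Case 3.** No claim crosses: Let $i\ge1$ be the first index with $T_{i^*}-T_i<a_0$. The listed claims before $i$ total some $x<\ell_G+K$. Put $r:=\ell_G+K-\lfloor x\rfloor$, so that $r\ge1$.

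The claims from $i$ onwards reach level $p+r$ on their own within time $a_0$ of $T_i$. For fixed $i$ and $r$, this has probability $v(p+r)$ and is independent of the triples up to $i-1$. If $G\ge g_0$, the reasoning of Case 2 gives $S_{i-1}(a_0)\ge s_G-2\kappa r$. If $G<g_0$, then $Y_{i-1}(a_0)\ge K-r$.

Apply Markov's inequality and (3.7), together with (A.6) in the first situation and with (A.2) and (A.7) in the second. Summing over $i$ and $r$ bounds the probability of this case by
$$\frac{Cn'}{U(t)}e^{-\kappa K}e^{Cg_0^5}U(a_0)Q(p).$$

**The result.** Adding the bounds from the three cases gives (3.9).
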